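\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\poly}{\mathsf{poly}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\Est}{\mathsf{Est}}
\newcommand{\rt}{\mathrm{root}}

\title{How Much Compute Does a Weak Chain-of-Thought Need?\\
Exact Exponents and Faster Approximate Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Chain-of-Thought (CoT) model with sufficiently small next-token error can be corrected at inference time into an approximate sampler for a self-reducible problem. We determine the cost of this correction when the error does not vanish. For every convex description $\cP$ of the uncertainty in the next token, counting and sampling solutions of length $m$ take $e^{E(\cP)m+o(m)}$ queries, where $E(\cP)$ is given by a formula involving a single token. The upper and lower bounds match. Deterministic procedures, such as Looped Transformers, have a different exponent, the maximum entropy over $\cP$. The underlying algorithm applies to any branching procedure for which the relative sizes of the branches can be bounded. With an elementary predictor, it approximately counts the independent sets of any $n$-vertex graph, and the models of any $n$-variable 2-CNF formula, in time $O(1.036^n)$. The best previously reported bases were $1.1869$ and $1.2373$.
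\end{abstract}

\section{Introduction}

Large language models are increasingly run inside procedures that sample, verify and backtrack. Such procedures spend inference-time compute to make up for errors that training has left behind.

Xu and Sato~\cite{xs25,xs26} studied this in the language of approximate counting, as part of a comparison between \emph{Chain-of-Thought (CoT)} and the \emph{Looped Transformer (Looped TF)}. For a self-reducible relation, predicting the next token of a uniform solution amounts to comparing the sizes of subproblems. They showed that a \emph{weak} CoT, whose token-wise loss is below a suitable function of the input length, yields a fully polynomial almost uniform sampler. They also separated stochastic CoT from deterministic Looped TF, assuming $\mathsf{FPTAS}\ne\mathsf{FPRAS}$.

The loss of a trained model, however, does not shrink as the solution gets longer. Its errors compound, and its output distribution can be exponentially far from the target. This leads to the question we study:
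\begin{center}
\emph{Exactly how much inference-time compute is needed to correct a given next-token error?}
\end{center}
We divide it into three parts.
\begin{itemize}[label={},leftmargin=*]
\item \emph{Does one formula cover every convex error model?} $\rightarrow$ Yes; see Section~\ref{sec:exact}.
\item \emph{Does randomness change the answer?} $\rightarrow$ Yes; see Section~\ref{sec:sep}.
\item \emph{Does the optimal procedure speed up classical counting problems?} $\rightarrow$ Yes; see Section~\ref{sec:app}.
\end{itemize}

Our contributions are as follows.
\begin{itemize}[leftmargin=*]
\item \textbf{An Exact Law for Weak CoT:} Suppose that the model confines each next-token distribution to a convex set $\cP$. The optimal number of queries grows with exponent
\begin{equation}\label{eq:E}
E(\cP)=\sup_{0<\lambda<1}\ \inf_{u\in\mathbb{R}_{>0}^{\Sigma}}\
\log\frac{\max_{p\in\cP}\sum_a u_a\,p_a^{\lambda}}{\min_{p\in\cP}\sum_a u_a\,p_a^{\lambda}} .
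\end{equation}
Without randomness, the exponent is the maximum entropy of a member of $\cP$.
\item \textbf{Faster Approximate Counting:} Our algorithm can combine weak predictions with the progress made by a branching rule. For independent sets and \#2-SAT it runs in time $O(1.036^n)$. This divides the exponents of~\cite{cgmw} by about $4.8$ and $6$, respectively.
\end{itemize}

\section{Preliminaries and Notation}

We describe a task by its tree of subproblems, and a model by what it guarantees about the next token.

\subsection{Self-Reduction Trees}
\begin{definition}[Self-Reduction Tree]
Fix an alphabet $\Sigma$ of constant size $s\ge2$. A \emph{self-reduction tree} is a rooted tree of depth at most $m$. The children of a node $v$ are written $va$, with $a\in\Sigma$. Each leaf $y$ has an integer weight $w(y)\ge0$, and $Z(v)$ is the total weight of the leaves below $v$. We assume $1\le Z(\rt)\le e^M$ for a known $M\in\poly(m)$ with $M\ge1$. A node is \emph{live} if $Z(v)>0$. The \emph{next-token distribution} at a live internal node is
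\[
p_v(a)=Z(va)/Z(v).
\]
\end{definition}
For a relation $R$ and an input $x$, the nodes are prefixes of solutions and $w$ is the indicator of $R(x)$. A larger weight stands for several solutions that share the prefix $y$ and can be counted directly.

\subsection{Weak Chain-of-Thought}
\begin{definition}[Error Model and Weak CoT]
A \emph{prediction set} is a compact convex set of distributions on $\Sigma$ with nonempty interior in the hyperplane $\sum_a p_a=1$. An \emph{error model} $\fF$ is a nonempty family of prediction sets. An \emph{$\fF$-weak CoT} returns, for each prefix $v$, a set $\cP_v\in\fF$ that contains $p_v$ whenever $v$ is live.
\end{definition}
Typically $\cP_v$ is a ball around the model's prediction $\pi_v$. For example, if $\pi_v$ has full support and excess cross-entropy at most $\alpha$, then $\cP_v=\{p:\KL(p\|\pi_v)\le\alpha\}$. Bounds on total variation, Hellinger distance or logit error also give convex sets, and so do one-sided guarantees.

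\subsection{Notation}
Logarithms are natural, $H(p)$ is entropy, and $\KL$ is relative entropy. A number in $[0,1]$ is identified with the Bernoulli distribution of that mean. Powers and inequalities of vectors are coordinate-wise. Hidden constants may depend on $s$ and on the polynomial bounding $M$.

\section{General Problem Setting}

We first review the closest results, listed in Table~\ref{tab:related}, and then state the tasks.

\subsection{Related Work}
\begin{table}[t]
\caption{Costs of approximate counting or sampling at fixed accuracy. Polynomial factors are omitted from the exponential bounds.}
\label{tab:related}
\centering
\begin{tabular}{l|l|l}
\toprule
Paper & Problem Setting & Cost\\
\midrule
Jerrum et al.~\cite{jvv} & Counts within a factor $1+1/\poly(m)$ & $\poly(m)$\\
Sinclair and Jerrum~\cite{sj} & Counts within a factor $F$ & $\poly(F,m)$\\
Xu and Sato~\cite{xs25} & Sufficiently small token-wise loss & polynomial\\
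Chatterjee and Diaconis~\cite{cd} & Importance sampling & about $e^{\KL}$\\
Goldberg et al.~\cite{glr} & Independent sets & $1.2041^n$\\
Clinch et al.~\cite{cgmw} & Independent sets; \#2-SAT & $1.1869^n$; $1.2373^n$\\
\midrule
\textbf{Ours} & Every convex error model & $e^{Em+o(m)}$, optimal\\
 & Independent sets; \#2-SAT & $1.036^n$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Correcting Imperfect Models}
The classical reductions~\cite{jvv,sj} start from estimates of the counts $Z(v)$. Rohatgi et al.~\cite{rohatgi} and Golowich et al.~\cite{gmr} develop this approach for language models with imperfect process verifiers. A next-token predictor gives only ratios of counts, whose errors multiply along a path. Importance sampling corrects them at a cost of about $e^{\KL}$ when the log-likelihood ratio is concentrated~\cite{cd}. Adaptive queries can do better: for $L$-Lipschitz tilts of a Gaussian, the optimal exponent was recently shown to be $L^2/8$~\cite{gauss}. That result is a continuous counterpart of the symmetric example in Section~\ref{sec:sep}.

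\paragraph{Exponential-Time Approximate Counting}
Approximately counting independent sets is NP-hard even at maximum degree six~\cite{sly}. Goldberg et al.~\cite{glr} branch until a correlation-decay algorithm applies, and Clinch et al.~\cite{cgmw} combine self-reductions with an estimator that either enumerates or samples. For bipartite graphs, Liu and Yin~\cite{ly} obtain time $\exp(\widetilde O(n^{1/3}))$ using log-supermodularity. Like them, we first compute coarse counts and then apply the Sinclair--Jerrum walk. Our coarse estimator borrows successive halving~\cite{kks} and the random rescaling of precision sampling~\cite{ako}. Our accounting of progress follows measure and conquer~\cite{fgk}.

\subsection{Open Questions and Motivations}
\begin{itemize}[leftmargin=*]
\item \textbf{Black-Box Setting:} The sampler of~\cite{xs25} leaves open what happens when the loss is too large for it, and whether a deterministic procedure could use a weak model equally well.
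\item \textbf{Explicit Setting:} The size of a branching tree depends on how much smaller the subproblems are. One often also knows something about how the solutions divide between them. We seek a general way to turn that knowledge into running time.
\end{itemize}

\subsection{Our Problem Settings}
\begin{definition}[Counting and Sampling]
Let $0<\varepsilon\le1/4$. \emph{Counting} asks for a number in $(1\pm\varepsilon)Z(\rt)$, with probability at least $2/3$. \emph{Sampling} asks for a leaf whose distribution is within total variation $\varepsilon$ of $w/Z(\rt)$. An algorithm \emph{counts and samples at cost $C$} if it counts at cost $C\cdot\poly(1/\varepsilon)$ and samples at cost $C\cdot\poly(\log(1/\varepsilon))$.
\end{definition}
In the black-box setting, the leaves are all strings in $\Sigma^m$ and the cost is the number of \emph{queries}. A query is one call to the weak CoT or one evaluation of $w$. In the explicit setting, the cost is running time.

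\section{Stochastic Search Corrects Weak CoT at the Optimal Cost}

Section~\ref{sec:general} states the general algorithm. Section~\ref{sec:exact} shows that it is optimal for every error model, and Section~\ref{sec:sep} compares it with deterministic procedures.

\subsection{Local Certificates Suffice for Counting and Sampling}\label{sec:general}
Let $\mu(v)\ge0$ measure the difficulty of the subproblem $v$. Give each edge a known \emph{gain} $g_v(a)$ with
\[
0\le g_v(a)\le\mu(v)-\mu(va),\qquad g_v(a)\le\bar g,
\]
where $\bar g$ is a constant. We make two assumptions.

\begin{assumption}[Local Certificates]\label{ass:cert}
For each internal node $v$ and each $\lambda\in(0,1)$, the algorithm can obtain numbers $u_{v,\lambda}(a)\ge0$ such that, if $v$ is live,
\begin{equation}\label{eq:cert}
\sum_a u_{v,\lambda}(a)\,p_v(a)^\lambda\ \le\ 1\ \le\ \sum_a u_{v,\lambda}(a)\,p_v(a)^\lambda\,e^{g_v(a)} .
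\end{equation}
\end{assumption}

\begin{assumption}[Liveness Test]\label{ass:live}
Whether $v$ is live can be decided, with error probability at most $1/3$, at cost $e^{\mu(v)}\poly(m)$.
\end{assumption}

\begin{theorem}[Counting from Local Certificates]\label{thm:general}
Suppose that Assumptions~\ref{ass:cert} and~\ref{ass:live} hold, and that the children, gains and certificates of a node, and the weight of a leaf, can be obtained at cost $\poly(m)$. Then a randomized algorithm counts and samples at cost
\[
\exp\bigl(\mu(\rt)+O(m^{2/3}\log m)\bigr).
\]
\end{theorem}

\textbf{Remark.} The proof is in Appendix~\ref{app:general}. It builds estimators of $Z(v)$ at many levels of accuracy, where coarser levels are cheaper. Near each level there is a power $\lambda$ such that halving the cost loses a factor of two in $Z(v)^\lambda$. At that exchange rate, a tournament estimates a sum of $N$ terms at only $\poly(\log N)$ times the cost of one term. Inequality~\eqref{eq:cert} lets us replace $Z(v)^\lambda$ by such a sum. The power moves slowly from $1$ at the finest level, where the sum is exact, to nearly $0$ at the coarsest, where only liveness matters.

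\subsection{The Exact Exponent of Every Error Model}\label{sec:exact}
Define $E(\cP)$ by~\eqref{eq:E}, and let $E(\fF)=\sup_{\cP\in\fF}E(\cP)$. The choice $u=(1,\dots,1)$ shows that $0\le E(\fF)\le\log s$.

\begin{theorem}[Optimal Correction of Weak CoT]\label{thm:exact}
Let $\fF$ be any error model.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Given an $\fF$-weak CoT, a randomized algorithm counts and samples at query cost
\[
\exp\bigl(E(\fF)m+O(m^{2/3}\log m)\bigr).
\]
\item For every $E'<E(\fF)$, every randomized algorithm that counts, or samples, with $\varepsilon=1/4$ needs $\Omega(e^{E'm})$ queries in the worst case. This holds already for weights with $O(m)$ bits.
\end{enumerate}
\end{theorem}

\textbf{Remark.} The proof is in Appendix~\ref{app:exact}. The two bounds come from the two sides of one convex duality. If no good vector $u$ exists, then $\cP$ contains a fixed distribution behind which a randomly chosen target can be hidden.

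In the model of~\cite{xs25}, a prediction is accurate only for a majority of the reasoning paths. Self-consistency~\cite{wang} reduces this case to ours.

\begin{proposition}[Weak Token-Wise Learning]\label{prop:ce}
Let $0<\alpha<2/9$ and $\gamma>0$ be constants. Suppose that at every live prefix, an independently sampled reasoning path gives a prediction $\pi$ with $\KL(p_v\|\pi)\le\alpha$ with probability at least $\frac12+\gamma$. Then one can count and sample at query cost $(1-9\alpha/2)^{-2m}e^{o(m)}$.
\end{proposition}

\subsection{Separation between Stochastic and Deterministic Procedures}\label{sec:sep}
A probabilistic CoT can simulate a randomized algorithm~\cite{nowak}, and so can itself direct the queries. A Looped TF, as defined in~\cite{xs25}, is deterministic however many loops it runs. We can also determine the exponent of deterministic procedures.

\begin{theorem}[Deterministic Exponent]\label{thm:det}
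Let $\fF=\{\cP\}$ and $H(\cP)=\max_{p\in\cP}H(p)$. The deterministic query complexity of counting with $\varepsilon=1/4$ is $e^{H(\cP)m+o(m)}$.
\end{theorem}

\paragraph{Instance Examples}
If $\cP$ is the whole simplex, the model is uninformative and both exponents equal $\log s$.

Next let $\Sigma=\{0,1\}$ and $\cP=[\frac12-b,\frac12+b]$. Averaging $u$ with its mirror image does not increase the ratio in~\eqref{eq:E}, so $u=(1,1)$ is optimal. Hence
\[
E(\cP)=\max_{0\le\lambda\le1}\ -\log\frac{(1+2b)^\lambda+(1-2b)^\lambda}{2}=\frac{b^2}{2}+O(b^4),
\qquad H(\cP)=\log2 .
\]
The excess cross-entropy here is $\alpha=2b^2+O(b^4)$. For small $b$, the optimal cost is therefore about the fourth root of the cost $e^{\alpha m}$ of importance sampling.

\textbf{Remark.} In the second example, improving the model drives the randomized exponent to zero, while a deterministic procedure needs $2^{m-o(m)}$ queries for every fixed $b>0$. This separation is unconditional. It concerns queries, and does not settle whether $\mathsf{FPTAS}=\mathsf{FPRAS}$.

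\section{Weak Predictions Enable Faster Approximate Counting}\label{sec:app}

Theorem~\ref{thm:general} does not need a trained model. In this section, the predictor knows only the degree of a vertex.

\subsection{Problem Setting}
Let $Z(G)$ be the number of independent sets of a graph $G$. The nodes of the tree are induced subgraphs of the input, and each leaf is the empty graph, with weight $1$. At a nonempty graph $G$, let $z$ be the first vertex, $d$ its degree, and $N[z]$ its closed neighborhood. Token $0$ leads to $G-z$, and token $1$ leads to $G-N[z]$. The leaves are in bijection with the independent sets, and the depth is at most $n$. Since
\[
Z(G-N[z])\le Z(G-z)\le 2^d\,Z(G-N[z]),
\]
the probability $p$ of token $1$ satisfies
\begin{equation}\label{eq:interval}
\frac1{1+2^d}\le p\le\frac12 .
\end{equation}
When $d$ is small, this prediction is fairly sharp. When $d$ is large, token $1$ removes many vertices. Inequality~\eqref{eq:cert} uses both effects at once.

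\subsection{Independent Sets}
\begin{theorem}[Counting Independent Sets]\label{thm:is}
A randomized algorithm counts and samples the independent sets of any $n$-vertex graph in time $O(1.036^n)$.
\end{theorem}

\begin{table}[t]
\caption{Certificates for Theorem~\ref{thm:is}. The last two columns are the values of~\eqref{eq:theta}, rounded up.}
\label{tab:cert}
\centering
\begin{tabular}{rr|lll|ll}
\toprule
$d_1$ & $d_2$ & $q$ & $r_-$ & $r_+$ & $\theta_-$ & $\theta_+$\\
\midrule
0 & 3 & 0.29 & 0.19 & 0.39 & 0.0267 & 0.0244\\
4 & 6 & 0.157 & 0.063 & 0.31 & 0.0339 & 0.0331\\
7 & 8 & 0.113 & 0.033 & 0.277 & 0.0349 & 0.0351\\
9 & 9 & 0.097 & 0.025 & 0.263 & 0.0335 & 0.0348\\
10 & 10 & 0.088 & 0.02 & 0.256 & 0.0347 & 0.0350\\
11 & 11 & 0.08 & 0.016 & 0.25 & 0.0344 & 0.0352\\
12 & 12 & 0.074 & 0.013 & 0.244 & 0.0350 & 0.0351\\
13 & 13 & 0.069 & 0.011 & 0.238 & 0.0347 & 0.0353\\
14 & 15 & 0.0635 & 0.0085 & 0.233 & 0.0353 & 0.0353\\
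16 & 17 & 0.056 & 0.0065 & 0.224 & 0.0339 & 0.0352\\
18 & 23 & 0.05 & 0.004 & 0.216 & 0.0352 & 0.0351\\
24 & $\infty$ & 0.034 & 0 & 0.197 & 0.0346 & 0.0346\\
\bottomrule
\end{tabular}
\end{table}

\begin{proof}
Let $c=0.03535<\log1.036$ and $\mu(G)=c\,|V(G)|$. Every node is live, so Assumption~\ref{ass:live} holds.

At a node whose first vertex has degree $d$, take the row of Table~\ref{tab:cert} with $d_1\le d\le d_2$, and set
\[
g(0)=c,\qquad g(1)=c(1+d_1),\qquad u(0)=(1-q)^{1-\lambda},\qquad u(1)=q^{1-\lambda}.
\]
Each gain is at most the decrease in $\mu$, and at most $25c$. The left inequality in~\eqref{eq:cert} is H\"older's inequality. The right one asks that
\[
\Phi(p):=e^{c}(1-p)^\lambda(1-q)^{1-\lambda}+e^{c(1+d_1)}p^\lambda q^{1-\lambda}\ \ge\ 1 .
\]
The function $\Phi$ is concave. By~\eqref{eq:interval}, it suffices to check $p_-=1/(1+2^{d_2})$ and $p_+=1/2$, where $p_-=0$ in the last row. The arithmetic--geometric mean inequality with weights $1-r$ and $r$ gives
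\[
\log\Phi(p)\ \ge\ c(1+d_1r)-\lambda\,\KL(r\|p)-(1-\lambda)\,\KL(r\|q).
\]
Thus $\Phi(p_\pm)\ge1$ for all $\lambda\in(0,1)$, provided that
\begin{equation}\label{eq:theta}
\theta_\pm:=\frac{\max\{\KL(r_\pm\|p_\pm),\ \KL(r_\pm\|q)\}}{1+d_1r_\pm}
\end{equation}
is at most $c$. Table~\ref{tab:cert} shows that this holds in every row. Theorem~\ref{thm:general} now gives time $e^{cn+o(n)}=O(1.036^n)$.
\end{proof}

\subsection{Models of 2-CNF Formulas}
\begin{theorem}[Counting Satisfying Assignments]\label{thm:sat}
A randomized algorithm counts and samples the models of any satisfiable $n$-variable 2-CNF formula in time $O(1.036^n)$.
\end{theorem}

\begin{proof}
We use the standard description of the models by a partial order with conflicts (cf.~\cite{bc}). Find a model in polynomial time, and negate variables so that it is the all-false assignment. Each clause is then an \emph{implication} $i\to j$ or a \emph{conflict} $\neg i\vee\neg j$, possibly with $i=j$. Viewed as sets of true variables, the models are the sets that are closed under implications and contain no conflict.

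Let $C(i)$ be the set of variables reachable from $i$ by implications, including $i$. Form a graph with one vertex $i$ from each strongly connected component for which $C(i)$ contains no conflict. Join distinct vertices $i$ and $j$ if one is reachable from the other, or if $C(i)\cup C(j)$ contains a conflict.

For an independent set $I$, the set $\bigcup_{i\in I}C(i)$ is a model, because a conflict involves at most two variables. Conversely, each model arises from exactly one $I$. This $I$ represents the components of the model that are not reachable from any other of its components. The graph has at most $n$ vertices, so Theorem~\ref{thm:is} applies.
\end{proof}

\textbf{Remark.} The hereditary property $p\le1/2$ alone would not give these bounds. Numerically, $E([0,1/2])\approx0.084$, which is more than twice the constant $c$ above. The lower bound in~\eqref{eq:interval} and the unequal gains account for the difference.

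\section{Conclusion}
We determined the exponential cost of correcting a weak CoT under every convex error model, and found that deterministic procedures are governed by entropy instead. The same algorithm counts independent sets and 2-CNF models in time $O(1.036^n)$. We do not claim that this base is optimal; sharper predictors and finer measures can be used in Theorem~\ref{thm:general} without changing its proof. Our guarantees require valid predictions at every live prefix. Predictions that are valid only on average remain a direction for future work.

\appendix

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

We first estimate a single sum. We then apply this recursively to obtain coarse counts, and finally make the counts accurate.

\subsection{A Tournament for Sums}
\begin{lemma}[Tournament]\label{lem:race}
Let $N=2^k$ with $k\ge1$, let $\delta=1/(32N)$, and let $Y_i,Y_i'\ge0$ for $1\le i\le N$. Suppose that for $0\le j\le k$, a \emph{level-$j$ call} to item $i$ returns a number in $[2^{-j}Y_i',\,Y_i]$ with probability at least $1-\delta$, using fresh randomness. With $O(k)\,2^j$ calls of each level $j$, one can compute a number $S$ such that, with probability at least $1-\delta$,
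\[
\frac{\sum_iY_i'}{80(k+1)}\ \le\ S\ \le\ \sum_iY_i .
\]
\end{lemma}

\begin{proof}
We describe one trial. Draw independent $\xi_i=\min(1/U_i,N)$, with $U_i$ uniform on $(0,1)$. Start with all $N$ items and run stages $j=k,k-1,\dots,0$. At stage $j$ there are $2^j$ items. Make a level-$j$ call to each, and define its \emph{score} as $\xi_i$ times the answer. Let $S_j$ be the sum of these scores. If $j\ge1$, keep the half of the items with the highest scores. The trial outputs $\max_jS_j/(10(k+1))$.

There are fewer than $2N$ calls, so all answers are valid except with probability $1/16$.

\emph{Upper bound.} We have $\mathbb{E}\xi_i=1+\log N\le k+1$. By Markov's inequality, $\sum_i\xi_iY_i\le10(k+1)\sum_iY_i$ except with probability $1/10$. Valid answers give $S_j\le\sum_i\xi_iY_i$ for every $j$.

\emph{Lower bound.} Let $\tau=\frac14\sum_iY_i'$, which we may assume is positive. The items with $Y_i'\ge2\tau/N$ have total $Y'$-value at least $2\tau$. Each of them satisfies $\Pr[\xi_iY_i'\ge\tau]=\min(1,Y_i'/\tau)$. Hence, except with probability $e^{-2}$, some item $i^*$ has $\xi_{i^*}Y_{i^*}'\ge\tau$. Suppose that the answers are valid. If $i^*$ is discarded at stage $j$, then $2^{j-1}$ items have score at least $2^{-j}\tau$, so $S_j\ge\tau/2$. If it is never discarded, then $S_0\ge\tau$. In both cases the output is at least $\sum_iY_i'/(80(k+1))$.

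A trial fails with probability at most $1/16+1/10+e^{-2}<1/3$. Let $S$ be the median of $O(\log(1/\delta))=O(k)$ independent trials.
\end{proof}

\subsection{Coarse Counts}
\begin{lemma}[Coarse Estimator]\label{lem:coarse}
Under the hypotheses of Theorem~\ref{thm:general}, there is $F=\exp(O(m^{2/3}\log m))$ such that, for any node $v$, a number in $[Z(v)/F,\,Z(v)]$ can be computed with probability at least $2/3$ at cost $\exp(\mu(v)+O(m^{2/3}\log m))$.
\end{lemma}

\begin{proof}
\emph{Blocks.} Put
\[
B=\lceil m^{1/3}\rceil,\qquad J=\lceil m/B\rceil,\qquad k=\lceil B\log_2s\rceil,\qquad N=2^k,\qquad \delta=\frac1{32N}.
\]
The \emph{frontier} of an internal node $v$ consists of its descendants $B$ levels down, together with the leaves reached earlier. It has at most $N$ nodes. Fix $\lambda\in(0,1)$. For a frontier node $z$, let $u(z)$ be the product of the certificates on the path from $v$ to $z$, and let $g(z)$ be the sum of the gains on that path.

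Multiply~\eqref{eq:cert} by $Z(v)^\lambda$. The resulting inequalities also hold at nodes that are not live, where all terms vanish. Applying them repeatedly gives
\begin{equation}\label{eq:block}
\sum_z u(z)Z(z)^\lambda\ \le\ Z(v)^\lambda\ \le\ \sum_z u(z)e^{g(z)}Z(z)^\lambda .
\end{equation}
For $\lambda=1$ we instead define $u(z)=1$ and $g(z)=0$, and~\eqref{eq:block} holds with equality. In both cases,
\begin{equation}\label{eq:gain}
0\le g(z)\le\bar gB,\qquad \mu(z)\le\mu(v)-g(z).
\end{equation}

\emph{Levels of accuracy.} Put
\[
\ell=1+\log(80(k+1)),\quad L=\bar gB+\ell+k,\quad W=2L^2,\quad t_0=J\ell+\bar gB,\quad T=t_0+W\log(1+M).
\]
For real $t\ge0$, define
\[
D(t)=\begin{cases}t,&t\le t_0,\\ t_0+W\bigl(e^{(t-t_0)/W}-1\bigr),&t>t_0,\end{cases}
\qquad\qquad \lambda(t)=\frac1{D'(t)}\in(0,1].
\]
The function $\log D'$ is $(1/W)$-Lipschitz. For $|r-t|\le L$, this gives $|\lambda(t)D'(r)-1|\le e^{L/W}-1\le1/L$. Integrating,
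\begin{equation}\label{eq:slope}
\lambda(t)D(t')\ \le\ \lambda(t)D(t)+(t'-t)+1\qquad\text{whenever }|t'-t|\le L .
\end{equation}
Also $D(T)\ge M$.

\emph{The recursion.} We define $\Est(v,h,t)$ for $0\le h\le J$, for nodes $v$ of height at most $hB$, and for $h\ell\le t\le T+L$. We prove by induction on $h$ that, with probability at least $1-\delta$,
\begin{equation}\label{eq:inv}
e^{-D(t)}Z(v)\ \le\ \Est(v,h,t)\ \le\ Z(v).
\end{equation}
\begin{enumerate}[leftmargin=*]
\item If $v$ is a leaf, return $w(v)$. This covers $h=0$.
\item Otherwise, if $t\ge T$, test whether $v$ is live, reducing the error to $\delta$ by majority vote. Return $1$ if it is live and $0$ if not. This satisfies~\eqref{eq:inv}, because a live node has $1\le Z(v)\le e^M$.
\item Otherwise, let $\lambda=\lambda(t)$. Apply Lemma~\ref{lem:race} to the frontier of $v$, padded with items of value zero. Answer a level-$j$ call to $z$ by
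\[
u(z)\cdot\Est(z,h-1,t')^\lambda,\qquad t'=t-g(z)-\ell+j\log2 .
\]
Return $S^{1/\lambda}$.
\end{enumerate}

The calls in the third case are in range. We have $|t'-t|\le L$, and so $t'\le T+L$. If $t\le t_0$, then $\lambda=1$ and $g(z)=0$, so $t'\ge(h-1)\ell$. If $t>t_0$, then~\eqref{eq:gain} gives $t'\ge(J-1)\ell\ge(h-1)\ell$.

By~\eqref{eq:slope},
\[
e^{-\lambda D(t')}\ \ge\ e^{-\lambda D(t)}\,e^{g(z)}\cdot80(k+1)\cdot2^{-j}.
\]
The induction hypothesis therefore shows that the answers meet the requirement of Lemma~\ref{lem:race}, with
\[
Y_z=u(z)Z(z)^\lambda,\qquad Y_z'=80(k+1)\,e^{-\lambda D(t)}\,u(z)e^{g(z)}Z(z)^\lambda .
\]
By that lemma and~\eqref{eq:block}, with probability at least $1-\delta$ we have $e^{-\lambda D(t)}Z(v)^\lambda\le S\le Z(v)^\lambda$. This proves~\eqref{eq:inv}.

\emph{Cost.} We claim that $\Est(v,h,t)$ costs at most
\begin{equation}\label{eq:cost}
A\,\Gamma^h\,e^{\mu(v)+T+L-t}
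\end{equation}
for suitable $A\in\poly(m)$ and $\Gamma=O(k^3)$. The first two cases satisfy this because $t\le T+L$. In the third case,~\eqref{eq:gain} gives
\[
\mu(z)-t'\ \le\ \mu(v)-t+\ell-j\log2 .
\]
There are $O(k)2^j$ calls at each of the $k+1$ levels. Together they cost at most
\[
O(k^2)\,e^{\ell}\cdot A\,\Gamma^{h-1}e^{\mu(v)+T+L-t}.
\]
The remaining work is $N\cdot\poly(m)$, which is at most $Ae^{T+L-t}$ since $t<T$ and $N\le e^L$. As $e^\ell=O(k)$, the claim follows.

Finally, call $\Est(v,J,J\ell)$. It has approximation factor $F=e^{J\ell}$. Each of $J\ell$, $J\log\Gamma$, $T$ and $L$ is $O(m^{2/3}\log m)$, so~\eqref{eq:cost} gives the stated cost.
\end{proof}

We have described the algorithm with real arithmetic. Every power it uses satisfies $\lambda\ge1/(1+M)$, so $\poly(m)$ bits of relative precision suffice. Estimates are rounded down, and the loss is absorbed by adding $1$ to $\ell$.

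\subsection{From Coarse Counts to Counting and Sampling}
The last step is due to Sinclair and Jerrum~\cite{sj}. We include a proof because our factor $F$ is superpolynomial.

\begin{lemma}[Sinclair--Jerrum Walk]\label{lem:sj}
Suppose that we can evaluate a fixed function $\hat Z$ with $Z(v)/F\le\hat Z(v)\le Z(v)$ at every node and $\hat Z=w$ at the leaves. Then we can count and sample at a cost of $\poly(F,m)$ evaluations and steps.
\end{lemma}

\begin{proof}
Consider the following lazy walk on the live nodes. From $v$, propose each tree neighbor $z$ with probability $1/(2s+2)$, and accept with probability $\min(1,\hat Z(z)/\hat Z(v))$. The walk is reversible, with stationary distribution $\sigma=\hat Z/K$, where $Z(\rt)\le K\le(m+1)Z(\rt)$.

Let $z^-$ be the parent of a live node $z$. The stationary flow from $z$ to $z^-$ is
\[
\phi(z)=\frac{\min(\hat Z(z),\hat Z(z^-))}{(2s+2)K}\ \ge\ \frac{Z(z)}{(2s+2)FK}.
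\]
The subtree $\mathcal T_z$ rooted at $z$ has $\sigma(\mathcal T_z)\le(m+1)Z(z)/K$. For any function $f$, Cauchy--Schwarz along paths to the root gives
\begin{align*}
\mathrm{Var}_\sigma f&\le\sum_v\sigma(v)\bigl(f(v)-f(\rt)\bigr)^2
\le m\sum_{z\ne\rt}\sigma(\mathcal T_z)\bigl(f(z)-f(z^-)\bigr)^2\\
&\le(2s+2)\,m(m+1)F\sum_{z\ne\rt}\phi(z)\bigl(f(z)-f(z^-)\bigr)^2 .
\end{align*}
The spectral gap is thus $\Omega(1/(m^2F))$. Since $\sigma(\rt)\ge1/((m+1)F)$, the walk started at the root is within total variation $\eta$ of $\sigma$ after $\poly(F,m)\log(2/\eta)$ steps.

The leaves have stationary mass at least $1/(m+1)$, and on them $\sigma$ is proportional to $w$. To sample, perform $O(m\log(1/\varepsilon))$ independent runs with $\eta=\varepsilon^2/\poly(m)$, and output the first endpoint that is a leaf. To count, use
\[
Z(\rt)=\hat Z(\rt)\,\frac{\sigma(\text{leaves})}{\sigma(\rt)},
\]
and estimate both probabilities to relative error $\varepsilon/4$ from $\poly(F,m,1/\varepsilon)$ runs.
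\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
At an internal node, let $\hat Z(v)$ be the median of $O(m+\log(1/\varepsilon))$ runs of Lemma~\ref{lem:coarse}. Compute it when it is first needed, and store it. This has the same distribution as drawing all the values in advance. There are at most $s^{m+1}$ nodes, so all values are valid except with probability $\varepsilon/10$. Now apply Lemma~\ref{lem:sj}, with its error and failure probability halved. Since $\mu(v)\le\mu(\rt)$ for every $v$, the cost is as claimed.
\end{proof}

\section{Proofs for Weak CoT}\label{app:exact}

\subsection{Proof of Theorem~\ref{thm:exact}(i)}
Give every edge the gain $g=E(\fF)+1/m$, and let $\mu(v)=g\cdot(m-|v|)$. By~\eqref{eq:E}, for each $v$ and $\lambda$ we can choose and scale a vector $u=u_{v,\lambda}$, depending only on $\cP_v$ and $\lambda$, so that
\begin{equation}\label{eq:scaled}
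e^{-g}\le\sum_au_a\,p_a^\lambda\le1\qquad\text{for all }p\in\cP_v .
\end{equation}
This gives Assumption~\ref{ass:cert}.

For Assumption~\ref{ass:live}, take $\lambda=1/(m(M+\log s))$. Call a token $a$ \emph{plausible} at $v$ if some $p\in\cP_v$ has $p_a\ge e^{-M}$. Every token that leads to a live child is plausible. Averaging one witness for each plausible token gives a point $\bar p\in\cP_v$ with $\bar p_a\ge e^{-M}/s$ for all plausible $a$. By~\eqref{eq:scaled},
\[
\sum_{a\text{ plausible}}u_a\ \le\ (se^M)^\lambda=e^{1/m}.
\]
We can therefore walk down from $v$, choosing each plausible token $a$ with probability $e^{-1/m}u_a$ and stopping with the remaining probability.

Let $u(y)$ be the product of the certificates on the path from $v$ to a leaf $y$. If $v$ is live, iterating~\eqref{eq:cert} and using $w(y)\le Z(v)$ gives
\[
Z(v)^\lambda\ \le\ e^{\mu(v)}\sum_yu(y)w(y)^\lambda\ \le\ e^{\mu(v)}Z(v)^\lambda\sum_{y\text{ live}}u(y).
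\]
So one walk reaches a live leaf with probability at least $e^{-\mu(v)-1}$, and $O(e^{\mu(v)})$ walks decide liveness. Theorem~\ref{thm:general} completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:exact}(ii)}
Choose $\cP\in\fF$ with $E(\cP)>E'$. The weak CoT returns $\cP$ at every prefix, so only evaluations of $w$ are informative.

\begin{lemma}[Dual Witness]\label{lem:dual}
There are $\lambda\in(0,1)$, an interior point $q$ of $\cP$, and a finitely supported distribution $\nu$ on the interior of $\cP$ such that
\[
\mathbb{E}_{p\sim\nu}\bigl[p_a^\lambda\bigr]\le e^{-E'}q_a^\lambda\qquad\text{for all }a\in\Sigma .
\]
\end{lemma}

\begin{proof}
Choose $\lambda$ and $E''>E'$ such that the infimum in~\eqref{eq:E} exceeds $E''$. Define
\[
\mathcal A=e^{E''}\,\mathrm{conv}\{p^\lambda:p\in\cP\},\qquad
\mathcal B=\{z\in\mathbb{R}^\Sigma: z\le q^\lambda\text{ for some }q\in\cP\}.
\]
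The set $\mathcal A$ is compact and convex. The set $\mathcal B$ is closed, and it is convex because $\cP$ is convex and $t\mapsto t^\lambda$ is concave.

Suppose that they are disjoint. Then some $u$ satisfies $\sup_{z\in\mathcal B}u\cdot z<\min_{z\in\mathcal A}u\cdot z$. Since $\mathcal B$ is closed downward, $u\ge0$. Thus
\[
\max_{q\in\cP}u\cdot q^\lambda<e^{E''}\min_{p\in\cP}u\cdot p^\lambda .
\]
This strict inequality survives a small perturbation that makes $u$ positive, contradicting the choice of $E''$.

The two sets therefore meet. That is, $\mathbb{E}_\nu[p^\lambda]\le e^{-E''}q^\lambda$ for some $q\in\cP$ and some finitely supported $\nu$ on $\cP$. Fix an interior point $p^\circ$, whose coordinates are necessarily positive. Replace $q$ by $(1-\eta)q+\eta p^\circ$. For small $\eta>0$, we then have $\mathbb{E}_\nu[p_a^\lambda]<e^{-E'}q_a^\lambda$ strictly for every $a$. By continuity, these inequalities persist when the support of $\nu$ is moved slightly toward $p^\circ$.
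\end{proof}

Let $Q=q^{\otimes m}$. Draw $p^{(1)},\dots,p^{(m)}$ independently from $\nu$, and let $P=p^{(1)}\otimes\dots\otimes p^{(m)}$. For a small constant $\eta\le0.01$, define the random set
\[
X=\{y\in\Sigma^m:P(y)>\eta\,Q(y)\}.
\]
For every fixed $y$, Markov's inequality and Lemma~\ref{lem:dual} give
\begin{equation}\label{eq:hit}
\Pr[y\in X]\ \le\ \eta^{-\lambda}\,\mathbb{E}\bigl[(P(y)/Q(y))^\lambda\bigr]\ \le\ \eta^{-1}e^{-E'm}.
\end{equation}
Choose $\Lambda=e^{O(m)}$ with $\Lambda Q(y)\ge1/\eta$ for all $y$, and define two instances:
\[
w_0=\lceil\Lambda Q\rceil,\qquad w_1=\bigl\lceil\Lambda(Q+8P\,\mathbf 1_X)\bigr\rceil .
\]

\emph{Both instances are consistent with $\cP$.} At every leaf,
\[
1\le\frac{w_0}{\Lambda Q}\le1+\eta,\qquad \frac1{1+8\eta}\le\frac{w_1}{\Lambda(Q+8P)}\le1+\eta .
\]
The next-token distributions of $Q$ and of $Q+8P$ lie in the convex hull of $q$ and the support of $\nu$. This hull is a compact subset of the interior of $\cP$. The displayed bounds also hold for sums over subtrees, so passing to $w_0$ or $w_1$ changes each next-token probability by a factor $1+O(\eta)$. For a small enough $\eta$, independent of $m$, all next-token distributions remain in $\cP$.

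\emph{The instances are hard to distinguish.} Their total weights satisfy
\[
Z_1\ge\frac{9\Lambda}{1+8\eta}\ge8(1+\eta)\Lambda\ge8Z_0,
\]
and they agree outside $X$. Run an algorithm that makes at most $K$ queries on both, with the same random bits. Its queries on $w_0$ are independent of $X$. By~\eqref{eq:hit}, the two runs differ with probability at most $K\eta^{-1}e^{-E'm}$. No answer is a correct count for both instances, so for a counting algorithm this probability is at least $1/3$.

Under $w_1$, the set $X$ carries at least $7/8$ of the weight. A sampler must therefore output a member of $X$ with probability at least $5/8$. Treating its output as one more query gives $(K+1)\eta^{-1}e^{-E'm}\ge5/8$. In both cases, $K=\Omega(e^{E'm})$.\qed

\subsection{Proof of Proposition~\ref{prop:ce}}
Let $\mathrm{h}(p,\pi)=(1-\sum_a\sqrt{p_a\pi_a})^{1/2}$ be the Hellinger metric, which satisfies $\mathrm{h}^2\le\KL/2$. Put $\rho=\sqrt{\alpha/2}$. At each prefix, sample and store $O((m+\log(1/\varepsilon))/\gamma^2)$ predictions. By Hoeffding's inequality and a union bound, except with probability $\varepsilon/10$, a strict majority of them lie within $\rho$ of $p_v$ at every live prefix.

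Select a sampled prediction $\pi$ that is within $2\rho$ of a strict majority of the samples. Any accurate sample qualifies; if none qualifies, select arbitrarily. Two strict majorities intersect, so at a live prefix $p_v$ lies in the prediction set
\[
\cP_v=\Bigl\{p:\sum_a\sqrt{p_a\pi_a}\ge1-9\alpha/2\Bigr\}.
\]
For $p\in\cP_v$, the Cauchy--Schwarz and H\"older inequalities give
\[
(1-9\alpha/2)^2\ \le\ \Bigl(\sum_ap_a^\lambda\pi_a^{1-\lambda}\Bigr)\Bigl(\sum_ap_a^{1-\lambda}\pi_a^{\lambda}\Bigr)\ \le\ \sum_ap_a^\lambda\pi_a^{1-\lambda}\ \le\ 1 .
\]
Letting $u$ tend to $\pi^{1-\lambda}$ shows that $E(\cP_v)\le-2\log(1-9\alpha/2)$. Now apply Theorem~\ref{thm:exact}(i), with its error and failure probability halved.\qed

\subsection{Proof of Theorem~\ref{thm:det}}
\emph{Upper bound.} Draw $y$ from $w/Z(\rt)$. The average of the next-token distributions along $y$ lies in $\cP$, by convexity. By Azuma's inequality, the empirical distribution of the tokens of $y$ is within $m^{-1/3}$ of this average in every coordinate, with probability $1-o(1)$. Summing $w$ over all strings whose empirical distribution is that close to $\cP$ therefore gives $(1-o(1))Z(\rt)$. There are polynomially many empirical distributions $r$, each shared by at most $e^{mH(r)}$ strings. By continuity of entropy, the sum has at most $e^{H(\cP)m+o(m)}$ terms.

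\emph{Lower bound.} Let $0<H'<H(\cP)$, and choose an interior point $q$ of $\cP$ with $H(q)>H'$. For a small constant $\eta\le0.01$, define $Q=q^{\otimes m}$, $\Lambda$ and $w_0=\lceil\Lambda Q\rceil$ as above. Suppose that a deterministic algorithm, run on $w_0$, evaluates only strings in a nonempty set $S$ with $|S|\le e^{H'm}$. Define
\[
w_1(y)=\bigl\lceil\Lambda Q(y)\,e^{\eta\,\mathrm{dist}(y,S)}\bigr\rceil,
\]
where $\mathrm{dist}$ is Hamming distance. Changing one token changes the exponential factor by at most $e^\eta$. Hence every next-token probability of $w_0$ and of $w_1$ is within a factor $1+O(\eta)$ of the corresponding coordinate of $q$. Both instances are consistent with $\cP$ when $\eta$ is small.

The instances agree on $S$, so the algorithm gives the same answer on both. At most $|S|\cdot\poly(m)$ strings lie within the constant distance $\eta^{-1}\log10$ of $S$. Since $H'<H(q)$, the asymptotic equipartition property shows that these strings have $Q$-measure $o(1)$. Thus $Z_1\ge(10-o(1))\Lambda$, while $Z_0\le(1+\eta)\Lambda$. For large $m$, the answer is wrong on one of the two instances. As $H'<H(\cP)$ was arbitrary, the theorem follows.\qed

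\end{document}
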